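# A short convergence proof for the affine scaling interior Levenberg-Marquardt method for KKT systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained analysis of the nonmonotone affine scaling Levenberg-Marquardt method of [1], whose regularization parameter is a multiple of the $2q$-th power of the scaled gradient norm, $0<q\le1$. For bounded iterates, one descent lemma shows that this norm has lower limit zero. If moreover $q<1/2$ and, as in the analysis of [1], no step raises the merit function above its reference value, then the norm tends to zero. Neither result needs nondegeneracy. The second is asserted in [1] for all $q$. We show that it is false for every $q\ge1/2$, and that one extra backtracking test restores it. At a BD-regular solution with sufficiently smooth data, a single identity gives order $1+q$ when the inequality multipliers are positive or $q=1$.

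**Keywords** KKT system, Levenberg-Marquardt method, affine scaling, nonmonotone line search, convergence

## 0 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$ of class $C^1$ and $h:\mathbb R^n\to\mathbb R^p$, $c:\mathbb R^n\to\mathbb R^m$ of class $C^2$, the Karush-Kuhn-Tucker (KKT) system asks for $w=(x,y,z)$ with

$$L(w):=F(x)+\nabla h(x)y-\nabla c(x)z=0,\quad h(x)=0,\quad c(x)\ge0,\quad z\ge0,\quad z^Tc(x)=0.\tag{0.1}$$

The Fischer-Burmeister function $\varphi(a,b)=\sqrt{a^2+b^2}-a-b$ of [2] vanishes exactly when $a,b\ge0$ and $ab=0$. Thus (0.1) is the equation

$$\Phi(w):=\big(L(w),\,h(x),\,\varphi(c_1(x),z_1),\dots,\varphi(c_m(x),z_m)\big)=0$$

studied in [3]. Facchinei, Fischer, Kanzow and Peng [4] approach it through the problem

$$\min\ \Psi(w):=\tfrac12\|\Phi(w)\|^2\quad\text{s.t.}\quad z\ge0.\tag{0.2}$$

The method of [1] for (0.2) combines a Levenberg-Marquardt step, affine scaling in the manner of [5, 6], and the nonmonotone line search of Grippo, Lampariello and Lucidi [7]. The main result of [1] is global convergence. Writing $r_k$ for the norm of the scaled gradient, its Theorem 2.1 states that $\liminf r_k=0$, and its Theorem 2.2 that $r_k\to0$.

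The proofs in [1] import the backward induction of [7], which is still the usual tool for this line search (see [8, Lemma 3.7]). They then separate vanishing step sizes from vanishing directions, treat the boundary by a nondegeneracy assumption, and estimate the path length between two subsequences. We replace these arguments by one observation: *iterations at which $r_k$ stays away from zero land a fixed amount below $\limsup\Psi(w^k)$, at least eventually.* The first theorem follows in one line and the second in one paragraph.

Theorem 2.1 of [1] is proved in full, under weaker hypotheses. **Theorem 2.2 of [1] is false as stated**, so it cannot be proved in full. We prove it for $q<1/2$, under the step-back convention (1.6) that [1] also uses, and give a counterexample for each remaining $q$. The same proof covers every $q$ once the test (1.7) is added. The local theorems of [1] also need a restriction. We prove them for positive multipliers $z^*$, a condition used in the proofs of [1] but missing from its statements, and we prove the rate without it when $q=1$.

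Several ingredients come from earlier work. Carrying information across one memory window is the idea of [7]. Lower-limit results for this line search are due to Dai [9], shifted subsequences appear in [10], and an analysis without Lipschitz gradients in [11]. Our feasibility bound starts from the same rearrangement as [1, (2.16)]. The local argument is the standard Newton error estimate, as in [12].

Section 1 fixes the algorithm. Sections 2 and 3 treat global and local convergence, and Section 4 contains the counterexamples.

## 1 Algorithm

The iterates have $z>0$, so the following known facts (see [3]) are all the differentiability we need.

**Proposition 1.1** *The function $\Psi$ is $C^1$ everywhere. The map $\Phi$ is $C^1$ on $\{z>0\}$, and $\Phi'$ is bounded on bounded subsets of this set.*

**Proof** The maps $L,h,c$ are $C^1$. Off the origin, $\varphi$ is smooth with bounded gradient. At the origin, $\varphi^2=O(a^2+b^2)$ has gradient zero, which is also the limit of $2\varphi\nabla\varphi$. So $\varphi^2$ is $C^1$, and the chain rule gives the claims. ∎

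For $z\ge0$ put

$$S(w)=\operatorname{diag}\big(I_{n+p},\sqrt{z_1},\dots,\sqrt{z_m}\big).\tag{1.1}$$

This is the matrix $D(w)^{-1}$ of [1, (1.2)–(1.3)]. The sign conditions written there concern the gradient at a local minimizer, where they hold automatically. At a point $w^k$ with $z^k>0$ write

$$\Psi_k=\Psi(w^k),\quad S_k=S(w^k),\quad H_k=\Phi'(w^k),\quad g^k=\nabla\Psi(w^k)=H_k^T\Phi(w^k),\quad r_k=\|S_kg^k\|.$$

A subscript $z$ denotes the last $m$ components of a vector.

**Algorithm 1.1** ([1])

*Initialization step.* Fix $\beta\in(0,\frac12)$, $\tau,\theta_l\in(0,1)$, $\mu\ge1$, $q\in(0,1]$, a tolerance $\varepsilon\ge0$, an integer $M\ge1$, and $w^0$ with $z^0>0$.

*Main step.* For $k=0,1,\dots$:

1. Put $\lambda_k=\mu r_k^{2q}$ and $R_k=\max\{\Psi_j:\max(0,k-M)\le j\le k\}$.

2. Stop if $r_k\le\varepsilon$.

3. Compute
$$d^k=-S_kA_k^{-1}S_kg^k,\qquad A_k=S_kH_k^TH_kS_k+\lambda_kI.\tag{1.2}$$
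Equivalently,
$$(H_k^TH_k+\lambda_kS_k^{-2})\,d^k=-g^k.\tag{1.3}$$

4. Let $\alpha_k$ be the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ with
$$\Psi(w^k+\alpha d^k)\le R_k+\beta\alpha(g^k)^Td^k,\qquad z^k+\alpha d^k_z\ge0.\tag{1.4}$$

5. Put $w^{k+1}=w^k+\theta_k\alpha_kd^k$. Here $\theta_k=1$ if $z^k+\alpha_kd^k_z>0$. Otherwise $\theta_k\in(\theta_l,1)$, chosen so that
$$1-\theta_k=o(\|d^k\|)\quad\text{as }k\to\infty.\tag{1.5}$$

Step 4 is finite because $(g^k)^Td^k<0$, $\Psi_k\le R_k$ and $z^k>0$. Step 5 keeps $z^{k+1}>0$. The inequality

$$\Psi_{k+1}\le R_k\tag{1.6}$$

follows from (1.4) whenever $\theta_k$ equals 1 or is close enough to 1. It is taken for granted in [1], from the start of the proof of Theorem 2.1 onwards. Among our theorems, only Theorem 2.2 assumes it.

We also consider a *safeguarded* algorithm, in which step 4 additionally requires

$$\alpha\|d^k\|\le\sqrt{r_k}.\tag{1.7}$$

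Unless stated otherwise, the results of Sections 2 and 3 hold for both versions.

## 2 Global convergence

In this section the algorithm generates an infinite sequence, and we make one assumption.

**Assumption A** The sequence $\{w^k\}$ is bounded.

This follows from Assumption A1 of [1]. By Proposition 1.1, $\Psi_k$, $S_k$, $H_k$, $g^k$, $r_k$ and $\lambda_k$ are then bounded. Since the memory $M$ is finite,

$$\Lambda:=\limsup_{k\to\infty}\Psi_k=\limsup_{k\to\infty}R_k.$$

**Lemma 2.1** *Let Assumption A hold, and let $K$ be an infinite index set with $\inf_{k\in K}r_k>0$. Then $\limsup_{k\in K}\Psi_{k+1}<\Lambda$.*

**Proof** Throughout, $k\in K$, and constants do not depend on $k$. Since $\lambda_k$ is bounded away from zero, the eigenvalues of $A_k$ lie in a fixed compact subinterval of $(0,\infty)$. So $d^k$ is bounded and, for some $\eta>0$,

$$(g^k)^Td^k=-(S_kg^k)^TA_k^{-1}(S_kg^k)\le-\eta.$$

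The last $m$ rows of (1.3) read

$$d^k_z=-\lambda_k^{-1}\operatorname{diag}(z^k)\,(g^k+H_k^TH_kd^k)_z,$$

so $|d_z^k|\le Cz^k$ componentwise. Also, $\nabla\Psi$ is uniformly continuous on bounded sets, so

$$\Psi(w^k+\alpha d^k)=\Psi_k+\alpha(g^k)^Td^k+o(\alpha)\quad(\alpha\downarrow0),\quad\text{uniformly in }k.$$

Choose $\bar\alpha\in(0,1]$ such that $C\bar\alpha\le1$ and the remainder is at most $(1-\beta)\eta\alpha$ for $\alpha\le\bar\alpha$. Then every $\alpha\in(0,\bar\alpha]$ satisfies (1.4), and also (1.7) after decreasing $\bar\alpha$. Hence $\alpha_k\ge\tau\bar\alpha$, and

$$\Psi(w^k+\alpha_kd^k)\le R_k-\beta\tau\bar\alpha\eta.$$

Finally, $\theta_k\to1$ on $K$ by (1.5), so the left side differs from $\Psi_{k+1}$ by $o(1)$. Taking upper limits finishes the proof. ∎

**Theorem 2.1** *Under Assumption A, $\liminf_{k\to\infty}r_k=0$ for every $q\in(0,1]$.*

**Proof** Otherwise Lemma 2.1, applied to the set of all large indices, gives $\Lambda<\Lambda$. ∎

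In particular, with a tolerance $\varepsilon>0$ every bounded run stops. Statements about limits therefore concern $\varepsilon=0$.

**Theorem 2.2** *Let Assumption A and (1.6) hold. If $q<\frac12$, then $r_k\to0$. For the safeguarded algorithm, $r_k\to0$ for every $q\in(0,1]$.*

**Proof** By (1.6), $R_k$ is nonincreasing, so $R_k\to\Lambda$. By (1.2),

$$\|w^{k+1}-w^k\|\le\|d^k\|\le\|S_k\|\,r_k^{1-2q}/\mu.$$

By this bound if $q<\frac12$, or else by (1.7), the steps tend to zero along any subsequence on which $r_k$ does.

Suppose that $r_k\not\to0$. Choose a subsequence of indices $k$ along which

$$r_{k+j}\to\rho_j,\qquad\Psi_{k+j}\to\psi_j\qquad(j=0,\dots,M+1),\qquad\rho_0>0.$$

Let $0\le j\le M$. If $\rho_j>0$, then $\psi_{j+1}<\Lambda$ by Lemma 2.1. If $\rho_j=0$, then $\psi_{j+1}=\psi_j$, because the corresponding steps tend to zero. Since $\rho_0>0$, all of $\psi_1,\dots,\psi_{M+1}$ are less than $\Lambda$. But their maximum is $\lim R_{k+M+1}=\Lambda$, a contradiction. ∎

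## 3 Local convergence

The quantities $S,H,g,r,\lambda,d$ depend only on the current point. We write them without an index at a general point $w$ with $z>0$, and put $e=w-w^*$.

**Definition 3.1** A point $w^*$ is *BD-regular* if every limit of Jacobians $\Phi'(w)$, taken along points of differentiability $w\to w^*$, is nonsingular.

**Lemma 3.1** *Let $w^*$ be a BD-regular zero of $\Phi$. As $w\to w^*$ with $z>0$,*

$$\|e+d\|=O\big(\|\Phi(w)-He\|+\|e\|^{2q}\|S^{-2}e\|\big).\tag{3.1}$$

*Moreover $S^{-2}e=O(1)$, and $S^{-2}e=O(\|e\|)$ if $z^*>0$.*

**Proof** Equation (1.3) gives the identity

$$(H^TH+\lambda S^{-2})(e+d)=H^T\big(He-\Phi(w)\big)+\lambda S^{-2}e.\tag{3.2}$$

The matrices $H$ are bounded and their limits are nonsingular. So the least eigenvalue of $H^TH$, and hence of the matrix on the left, stays away from zero. Since $\Phi$ is locally Lipschitz, $r=O(\|e\|)$ and $\lambda=O(\|e\|^{2q})$. This proves (3.1).

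The first $n+p$ entries of $S^{-2}e$ are those of $e$. The others are $(z_i-z_i^*)/z_i$, which equals 1 if $z_i^*=0$ and is $O(\|e\|)$ if $z_i^*>0$. ∎

**Theorem 3.1** *Suppose that $r_k\to0$, as under the hypotheses of Theorem 2.2. Let $w^*$ be a BD-regular accumulation point of the iterates with $z^*>0$. Then $\Phi(w^*)=0$, $w^k\to w^*$ superlinearly, and $\alpha_k=\theta_k=1$ for all large $k$.*

**Proof** The map $\Phi$ is $C^1$ near $w^*$, so $S(w^*)\Phi'(w^*)^T\Phi(w^*)=0$. Both matrices are nonsingular. Hence $\Phi(w^*)=0$, and near $w^*$ both $\|\Phi(w)\|$ and $r$ are of exact order $\|e\|$. As $\Phi(w)-He=o(\|e\|)$, Lemma 3.1 gives $e+d=o(\|e\|)$. Consequently

$$\Psi(w+d)=o(\Psi(w)),\qquad g^Td=\Phi(w)^THd=-(2+o(1))\Psi(w),\qquad\|d\|=O(r).$$

Since $\beta<\frac12$, there is a ball about $w^*$ in which the unit step satisfies (1.4) and (1.7), keeps $z>0$, and at least halves $\|e\|$. Some iterate enters this ball, and the conclusions follow. ∎

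For the rate we assume the smoothness condition that [1] records as its Proposition 3.1:

$$\Phi(w)-\Phi'(w)e=O(\|e\|^{1+q})\qquad(w\to w^*,\ z>0).\tag{3.3}$$

It holds at every zero $w^*$ of $\Phi$ if $F'$ and the second derivatives of $h,c$ are locally Hölder continuous with exponent $q$. Indeed, Taylor's formula handles all components except those $\varphi(c_i(x),z_i)$ with $c_i(x^*)=z_i^*=0$. For these, Euler's identity $\varphi=a\varphi_a+b\varphi_b$ reduces the remainder to $\varphi_a\cdot\big(c_i(x)-\nabla c_i(x)^T(x-x^*)\big)=O(\|e\|^2)$.

**Theorem 3.2** *Let $w^*$ be a BD-regular zero of $\Phi$ satisfying (3.3), and suppose that $z^*>0$ or $q=1$. Then for any sequence $w^k\to w^*$ with $z^k>0$,*

$$\|w^k+d^k-w^*\|=O(\|w^k-w^*\|^{1+q}).$$

**Proof** The first term in (3.1) is $O(\|e\|^{1+q})$. The second is $O(\|e\|^{1+2q})$ if $z^*>0$, and $O(\|e\|^2)$ if $q=1$. ∎

## 4 Counterexamples

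The proofs above do not depend on this section. Its examples concern Algorithm 1.1 without the safeguard, with $\varepsilon=0$, and explain the restrictions on $q$ and $z^*$.

**Example 4.1** (Theorems 2.2 and 3.1 of [1] fail for each $q\in[\frac12,1]$.) Take $\mu=1$, $\tau=\frac12$, and any admissible $\beta$ and $M$. This includes the values of $q,\mu,\tau,\beta,M$ used in the experiments of [1]. Let

$$F(x)=(f(x_1),\,x_2+1,\,0),\qquad h(x)=x_3,\qquad c(x)=x_2,$$

where $f\in C^1(\mathbb R)$, constructed below, satisfies $|f(t)|\to\infty$ as $|t|\to\infty$. Then

$$\Phi(w)=\big(f(x_1),\ x_2+1-z,\ y,\ x_3,\ \varphi(x_2,z)\big).$$

*The hypotheses of [1] hold.* The map $\Phi$ is semismooth, being composed of $C^1$ maps and the convex function $\varphi$. The level sets of $\Psi$ in $\{z\ge0\}$ are compact, since on them $x_2-z$ is bounded and $\varphi(x_2,z)=(\sqrt2-2)z+O(1)$. So $S$, $\Phi$ and the generalized Jacobians are bounded there. Nondegeneracy requires $\partial\Psi/\partial z\ne0$ when $z=0$, and there $\partial\Psi/\partial z=-1-|x_2|$.

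On the line $w=(t,0,0,0,1)$, the last four components of $\Phi$ vanish and the variable $t$ decouples in (1.3). The iteration therefore stays on this line, with $\theta_k=1$ and

$$\Psi=\tfrac12f^2,\qquad r=|ff'|,\qquad d=-\frac{ff'}{(f')^2+|ff'|^{2q}}.$$

*Construction of $f$.* For $j\ge0$ put

$$b_j=2^{-j-3},\qquad a_j=b_j-\frac1{1+\exp((4q-2)b_j)},\qquad\ell_j=b_{j+1}-a_j.$$

The $a_j$ decrease strictly to $-\frac12$, and $a_0<-\frac18$. Thus $b_0<\ell_j<1$. Choose $\sigma_j\in(0,b_j]$ and an integer $\nu_j\ge1$ with

$$\frac{\sigma_j}{4\sigma_j^2+\sigma_j^{2q}}=2^{\nu_j}\ell_j.$$

For $q=\frac12$, take $\nu_j=1$ and $\sigma_j=b_j/(4-4b_j)$. For $q>\frac12$, a choice exists because the left side is continuous and tends to infinity as $\sigma_j\downarrow0$. Set

$$f(t)=\exp t\ \ (t\ge0),\qquad f(t)=\tfrac12-(t+\tfrac12)^2\ \ (t\le-\tfrac12),\qquad f(a_j)=\tfrac12,\quad f'(a_j)=-2\sigma_j,$$

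and use cubic Hermite interpolation on $[a_0,0]$ and on each $[a_{j+1},a_j]$. On the latter interval the end values agree, so $|f'|\le2\sigma_j+2\sigma_{j+1}\to0$. Hence $f$ is $C^1$, also at $-\frac12$.

*Starting from $b_0$, the iterates are $b_0,a_0,b_1,a_1,\dots$.* We check this by induction.

At $b_j$ we have $d=a_j-b_j\in[-\frac12,0)$, so $g^Td\ge-\Psi(b_j)$. The unit step is accepted because $\Psi(a_j)=\frac18<(1-\beta)\Psi(b_j)$.

At $a_j$ we have $d=2^{\nu_j}\ell_j$, and the reference value lies between $\Psi(b_j)$ and $\Psi(b_0)$. Each trial step size $\alpha>2^{-\nu_j}$ leads to a point $t\ge b_{j+1}+\ell_j>b_0$ and is rejected. The step size $2^{-\nu_j}$ leads to $b_{j+1}$, and it is accepted because

$$\Psi(b_j)-\Psi(b_{j+1})\ge b_j-b_{j+1}=\tfrac12b_j\ge\beta\sigma_j\ell_j.$$

Thus $r_{2j}=\exp(2b_j)\to1$, although (1.6) holds and the iterates stay in a compact level set. At the accumulation point $(0,0,0,0,1)$ we have $f=f'=1$, and the $(x_2,z)$ block of $\Phi'$ has rows $(1,-1)$ and $(-1,0)$. This point is BD-regular but is not a zero of $\Phi$.

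**Example 4.2** (The condition $z^*>0$ cannot be dropped from Theorem 3.1.) Let $n=m=1$, $p=0$, $F(x)=-x-1$ and $c(x)=x$, so that (0.1) has no solution. Here $\Phi=(-x-1-z,\varphi(x,z))$, and $\Psi$ has bounded level sets. Take $q<\frac12$ and a run satisfying (1.6). Then $r_k\to0$, so $\partial\Psi/\partial x=0$ at any accumulation point $w^*$. On the ray $x=z\ge0$ we have $\partial\Psi/\partial x\ge1$, so $x^*\ne z^*$. Since $\det\Phi'=(x-z)/\sqrt{x^2+z^2}$, the point $w^*$ is BD-regular without being a solution.

**Example 4.3** (For $q<1$, the condition $z^*>0$ cannot be dropped from Theorem 3.2.) Let $n=m=1$, $p=0$, $F(x)=x$ and $c(x)=1$. The map $\Phi=(x,\varphi(1,z))$ is smooth, with a BD-regular zero at the origin. At $w=(t,t)$, as $t\downarrow0$, we have $\lambda\sim\mu t^{2q}$, and the last row of (3.2) is

$$\big(1+O(t)+\lambda/t\big)(t+d_z)=\lambda+O(t^2).$$

So $t+d_z$ is of exact order $\min\{t,t^{2q}\}$, which is not $O(t^{1+q})$.
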